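# Six Attention Layers Suffice: A Short Proof of Transformer Approximation for Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Wen state that a ReLU Transformer recovers the leading sparse principal components of a noisy spiked covariance matrix, with an error bound modeled on the Truncated Power Method (TPower). Their argument follows the method through every multiplication, truncation, normalization and deflation. We prove the same bound without iterating. A partition of unity gives a smooth estimator that is accurate on every small set of coordinates. One attention layer approximates this estimator, and one truncation makes it accurate in Euclidean norm. The network has six attention layers, no MLP layers and the stated number of heads, and it needs no top-$r$ separation assumption. The same building blocks give a short proof that a polynomial-size Transformer reproduces the directions of the TPower iterates exactly.

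## 1 Introduction

A common way to show that Transformers can solve a statistical problem is to make their layers execute a known algorithm [1, 6]. Liu, Chen and Wen [10] take this route for Sparse Principal Component Analysis (SPCA), using the TPower algorithm of Yuan and Zhang [14].

The proof of their main result [10, Theorem 4.1] implements truncation by a sorting network and normalization by an approximation lemma from [6]. It then tracks errors through $k\tau$ iterations and $k$ deflations, and ends by invoking the convergence theorem of [14].

**Our Contributions.** We show that the theorem can be proved without sorting, normalization, deflation or a convergence theorem.

- **A Short Proof of the Full Bound:** Theorem 4.1 gives both inequalities of [10, Theorem 4.1], for every $k$ and $\tau$, within the stated size limits. The only outside tools are textbook facts: Weyl's inequality, the implicit function theorem, partitions of unity, Fourier inversion and Hoeffding's inequality.
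- **Exact Tracking of TPower:** The stated bound can fail for TPower itself (Example 4.1), so any proof of it must depart from that algorithm. The claim that Transformers emulate TPower is therefore a separate statement, which we prove in Proposition 4.2.

### 1.1 Related Works

**Transformers as Algorithm Approximators.** The model, input and theorem come from [10], which builds on He et al. [6]. Obtaining linear operations from pairs of ReLU heads is a device used in [1, 6, 10]. More recently, Wu et al. [13] study how looped Transformers learn the power method, and Roy and Karmakar [12] execute a causal structure learning algorithm exactly with linear attention.

**Direct Function Approximation.** Li et al. [9] bring Barron's approximation theory to in-context learning. Karnik et al. [7] and Bamberger et al. [2] solve sparse inverse problems by approximating a stable inverse map with a network, which is the strategy closest to ours. Our additional ingredient is an estimator for SPCA that stays smooth down to zero noise.

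**Borrowed Techniques.** Lemma A.2 is Barron's Fourier sampling argument [3], in the ReLU form of Klusowski and Barron [8]. Lemma A.3 computes ranks by pairwise comparison, as in Dutta et al. [5]. Lemma A.1 uses a Davis–Kahan estimate [4] on principal submatrices, as in [14], and the gluing idea of Michael's selection theorem [11]. All three lemmas are proved in full.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma(t)=\max\{t,0\}$. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. The $m$-th largest absolute entry of $x\in\mathbb R^d$ is $|x|_{(m)}$, with $|x|_{(d+1)}=0$. The $j$-th largest eigenvalue of a symmetric matrix $B$ is $\lambda_j(B)$.

### 2.2 Transformer Architecture

As in [10], attention and MLP layers act on $H\in\mathbb R^{D\times N}$ by

$$H\mapsto H+\frac1N\sum_{m=1}^M(V_mH)\,\sigma\big((Q_mH)^\top K_mH\big),\qquad H\mapsto H+W_2\,\sigma(W_1H).$$

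A Transformer composes such layers and returns $\tilde W_0H\tilde W_1$. A layer with zero weights is the identity, so a network can be padded to any larger number of layers of either type.

### 2.3 SPCA and TPower

Let $X\in\mathbb R^{d\times N}$, $A=XX^\top$ and $r\le d$. The map $\mathrm{Trunc}_r$ zeroes all but the $r$ entries of largest magnitude. Starting from $A_1=A$ and unit vectors $v_i^{(0)}$, TPower computes, for $i\le k$ and $t\le\tau$,

$$v_i^{(t)}=\frac{\mathrm{Trunc}_r(A_iv_i^{(t-1)})}{\|\mathrm{Trunc}_r(A_iv_i^{(t-1)})\|},\qquad A_{i+1}=\big(I-v_i^{(\tau)}v_i^{(\tau)\top}\big)A_i\big(I-v_i^{(\tau)}v_i^{(\tau)\top}\big).$$

## 3 Transformer for SPCA

We use the input of [10], where $N\ge d$. Its row blocks are $X$, the identity block $[I_d,0]$, the blocks $[v_i^{(0)},0]$ and zero placeholders. We take $O(d^2)$ placeholder rows, within the polynomial width allowed there.

Call a row a *register* if it vanishes outside the first column, and identify it with its first entry. The placeholder rows and the rows of the initial vectors are registers. The first row of the identity block is a register holding the constant $1$. The readout matrices can return any list of registers.

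**Lemma 3.1 (Heads as arithmetic).** *One attention layer can simultaneously replace registers by sums of terms $\ell_1\sigma(\ell_2\ell_3)$, where $\ell_1,\ell_2,\ell_3$ are affine functions of the registers. It needs one head per term and one per overwritten register. One layer with $2d^2$ heads can write $A$ into registers.*

*Proof.* Let $\ell_1,\ell_2,\ell_3$ be fixed linear combinations of the rows of $H$. Let $VH$ have $N\ell_1$ in row $o$, let $QH$ and $KH$ have first rows $\ell_2$ and $\ell_3$, and let all their other rows vanish. This head adds
$$\sum_m\ell_1(m)\,\sigma\big(\ell_2(m)\ell_3(n)\big)$$
to entry $(o,n)$. For combinations of registers, it adds the desired term to register $o$ and changes nothing else. An old value $x$ is erased by the term $-x\,\sigma(1\cdot1)$.

Now let $\ell_1,\ell_2$ be rows $i,l$ of $X$, and let $\ell_3$ be the constant register. This head and the head with $-\ell_1,-\ell_2$ together write $A_{il}$, because $\sigma(t)-\sigma(-t)=t$. ∎

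In particular, a layer can compute affine functions, their ReLUs, and products $xy=x\sigma(y)-x\sigma(-y)$.

## 4 Theoretical Results

The model is $A=A^*+E$, where $A^*$ has eigengap $\Delta$ and $\bar r$-sparse unit eigenvectors $v_i^*$. Appendix A.1 states Assumptions 1–6 of [10] and defines $\Lambda,u,\delta(s),\mu_i$ and $\mu_i^{(2)}$.

Since eigenvectors are determined only up to sign, we orient them by $\langle v_i^{(0)},v_i^*\rangle>0$. We write $V^*=[v_1^*,\dots,v_k^*]$ and $d_{\rm sub}(V,V^*)=\|VV^\top-V^*V^{*\top}\|_F$.

### 4.1 Approximation Error

**Theorem 4.1 (Transformer approximation).** *Fix $d,N,k,r$ and the constants $\Lambda,\Delta,u$ of the assumptions. Let $C=2$. There is a constant $C'$ such that, for all $\tau\ge1$ and $\epsilon_1,\epsilon_2>0$, some Transformer with six attention layers, no MLP layers, width $O(d^2)$ and*

$$M\le\max\Big\{\Big(\frac dr\Big)^d\frac{C'}{\epsilon_2^2}\log\Big(1+\frac\Lambda{\epsilon_2}\Big),\ d\Big\}$$

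*heads has the following property. On every instance satisfying Assumptions 1–5, its output $\hat V=[\hat v_1,\dots,\hat v_k]$ obeys*

$$\|\hat v_j-v_j^*\|\le\varepsilon_{\rm app}\quad(j\in[k]),\qquad d_{\rm sub}(\hat V,V^*)\le k\,\varepsilon_{\rm app},\tag{1}$$

*where*

$$\varepsilon_{\rm app}=C\tau k\epsilon_1+C\tau k\Lambda\max\{|\Lambda-1|,1\}\epsilon_2+\underbrace{\sum_{i=1}^k\Big(\mu_i^\tau\sqrt{1-|\langle v_i^{(0)},v_i^*\rangle|}+\frac{\sqrt5\,\delta(s)}{1-\mu_i^{(2)}}\Big)}_{\varepsilon_{\rm tpower}}.$$

*In fact,*

$$\|\hat v_j\|\le1\quad\text{and}\quad\|\hat v_j-v_j^*\|\le4\delta(s)+\Lambda\epsilon_2.\tag{2}$$

Padding to $(6+O(\log^2d))\tau k+3k+1$ attention layers and $k\tau$ MLP layers gives [10, Theorem 4.1].

**Proof sketch.** The assumptions force $A^*$ to be supported on fewer than $r$ coordinates. Two signals that explain the same input therefore have close eigenvectors. Near an input with no noiseless explanation, a constant is a good estimator. Near any other input, the ordinary eigenvector of $A$ is good on small sets of coordinates. Being good is a convex condition, so these local estimators glue to a smooth one. The network forms $A$, approximates the smooth estimator and truncates once. Appendix A.2 gives the details.

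**Remark 1 (The constant $C'$).** As in [10], $C'$ is not explicit and may be very large in $d$. Ours depends on $d,k,r,\Lambda$ and a lower bound for $\min\{\Delta,u\}$. It does not depend on $\tau,\epsilon_1,\epsilon_2,N$ or the noise level. Under Assumption 6, the dependence on $\Delta$ and $u$ can be replaced by dependence on $\Delta_{\rm top}$ (Remark 2). The normalization lemma of [10] also depends on scale, since it holds only on a fixed annulus.

### 4.2 Emulation of TPower

The convergence theorem of [14] concerns the leading eigenvector only. It bounds $\sqrt{1-|\langle x,v\rangle|}$, which equals $\min_\pm\|x\pm v\|/\sqrt2$. The last step of the proof in [10] applies it to the distance itself, and to every deflated matrix. The factor $\sqrt2$ already matters for $k=1$.

**Example 4.1 (TPower can violate (1)).** Take $k=\tau=\bar r=1$, $r=256$, $d=257$ and $u=1/2$. Let $v_1^{(0)}=(e_1+e_2)/\sqrt2$ and
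$$A^*=\mathrm{diag}(5,4,0,\dots,0),\qquad E=t(I+qq^\top),\qquad q=e_1+\dots+e_{256}.$$
As $t\downarrow0$, we have $\delta(s)\to0$ and $(\mu_1^{(2)})^2\to0.995125$. The vector $Av_1^{(0)}$ has exactly $r$ nonzero entries, and Assumptions 1–6 hold for small $t>0$.

For such $t$, $\varepsilon_{\rm tpower}\le\sqrt{1-1/\sqrt2}+o(1)<0.55$. However, $v_1^{(1)}\to(5e_1+4e_2)/\sqrt{41}$, which is more than $0.66$ from $\pm e_1$. So a network whose output tends to the TPower iterate as $\epsilon_1,\epsilon_2\to0$ cannot satisfy (1) with a fixed $C$.

The emulation claim itself is true, and no errors need to be propagated.

**Proposition 4.2 (Tracking TPower).** *Let $0<\epsilon\le1$. There is a Transformer with $8k\tau+3k+1$ attention layers, no MLP layers, width $O(d^2)$ and $O\big(d^3+\epsilon^{-1}(k+\log(\Lambda/\Delta_{\rm top}))\big)$ heads with the following property. Under Assumptions 5 and 6, it outputs $\alpha_jv_j^{(\tau)}$ with $1\le\alpha_j\le1+\epsilon$ for every $j\in[k]$.*

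Any error bound for TPower thus transfers to this network at an additive cost of $\epsilon$.

## 5 Conclusion

The recovery bound of [10] follows from one smooth approximation and one truncation. Like the original theorem, this is an expressivity result, and it does not give an efficient algorithm in high dimension. We leave open whether (1) can be attained with size polynomial in $d$, which Proposition 4.2 achieves for emulation.

## A Theoretical Appendix

### A.1 Auxiliary Variables and Key Assumptions

**Auxiliary variables.** For symmetric $E$, let
$$\rho(E,m)=\max\{|x^\top Ex|:\|x\|=1,\ \|x\|_0\le m\}.$$
This is the largest operator norm of a principal submatrix of order at most $m$. With $s=2r+\bar r$ and $\rho_s=\rho(E,s)$, the quantities of [10] are

$$\delta(s)=\frac{\sqrt2\rho_s}{\sqrt{\rho_s^2+(\Delta-2\rho_s)^2}},\qquad\gamma_i=\frac{\lambda_i^*-\Delta+\rho_s}{\lambda_i^*-\rho_s},\qquad\mu_i=\max\Big\{\sqrt{1-\mu_i^{(1)}},\ \mu_i^{(2)}\Big\},$$

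$$\mu_i^{(1)}=\frac{(1-\gamma_i^2)u(1-u^2)}{2-(2\delta(s)+\sqrt{\bar r/r})},\qquad\mu_i^{(2)}=\sqrt{\big(1+3\sqrt{\bar r/r}\big)\big(1-0.45(1-\gamma_i^2)\big)}.$$

The formula for $\mu_i^{(1)}$ differs from the one in [14]. Our proof does not use it, so it covers both versions.

**Key assumptions.**

1. $A^*$ has eigenvalues $\lambda_1^*>\dots>\lambda_p^*>\lambda_{p+1}^*=\dots=0$, with $p\ge k$ and $\Delta=\min_{i\le p}(\lambda_i^*-\lambda_{i+1}^*)$.
2. $\rho_s\le\Delta/2$.
3. Every $v_i^*$ has $\bar r$ nonzero entries. (We use this for $i\le p$.)
4. $r\ge4\bar r$ and $u\in(0,1]$. For $i\in[k]$, the vector $v_i^{(0)}$ is an $r$-sparse unit vector, $\mu_i^{(1)}\in(0,1)$, $\mu_i^{(2)}<1$ and $|\langle v_i^{(0)},v_i^*\rangle|\ge u+\delta(s)$.
5. $\|A\|\le\Lambda$.
6. Every vector $y$ that TPower truncates satisfies $|y|_{(r)}-|y|_{(r+1)}\ge\Delta_{\rm top}>0$.

Assumption 6 is stated in the form used by the truncation lemma of [10]. Theorem 4.1 does not need it.

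### A.2 Proof of Theorem 4.1

We first enlarge the class of instances to a compact set. Fix $j\in[k]$ and $b\in(0,1]$. A *configuration* consists of symmetric $d\times d$ matrices $A,B$, unit vectors $a,v$, a set $S\subset[d]$ with $|S|<r$, and a number $g\in[b,2\Lambda]$. Writing

$$\rho=\rho(A-B,2r),\qquad\eta=\frac{\sqrt2\,\rho}{g-\rho},$$

we require that:

- $\|A\|\le\Lambda$ and $\|B\|\le2\Lambda$;
- $B$ vanishes outside $S\times S$, and $v$ vanishes outside $S$;
- $Bv=\lambda_j(B)v$, and $|\lambda_i(B)-\lambda_j(B)|\ge g$ for $i\ne j$;
- $\rho\le g/2$ and $\langle a,v\rangle\ge\eta+b$.

These conditions are closed, so the configurations form a compact set, on which $\eta$ is continuous. The *input* of a configuration is $z=(A,a)$. We use the norm
$$\|x\|_S=\max\{\|x_J\|:S\subset J\subset[d],\ |J|\le2r\}\le\|x\|.$$

**Lemma A.1 (Smooth estimator).** *There is a smooth, compactly supported map $f_j$ such that $\|f_j(z)\|\le1$ and $\|f_j(z)-v\|_S\le3\eta$ for every configuration.*

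**Lemma A.2 (ReLU approximation).** *Let $f:\mathbb R^m\to\mathbb R$ be smooth and compactly supported, and let $R>0$. For $0<\epsilon\le1$, an affine function plus a linear combination of $O(\epsilon^{-2}\log(1+1/\epsilon))$ ReLUs of affine functions approximates $f$ within $\epsilon$ on $\|z\|\le R$. The implied constant depends only on $f$ and $R$.*

**Lemma A.3 (Continuous truncation).** *Let $K,\beta>0$. Four attention layers with $O(d^2)$ heads compute a map $\Psi$ with the following properties whenever $\|y\|\le K$. Each $\Psi(y)_i$ lies between $0$ and $y_i$. It equals $0$ if $|y_i|\le|y|_{(r+1)}$, and it equals $y_i$ if $|y_i|\ge|y|_{(r+1)}+\beta$.*

These lemmas are proved in Appendices A.3–A.5.

**Step 1. Every instance is a configuration.** Put $q=1-\gamma_1^2$. Since $\lambda_1^*\ge p\Delta$ and $\rho_s\le\Delta/2$, we have $1-1/p\le\gamma_1\le1$. Hence $0\le q\le\min\{1,2/p\}$. The condition $\mu_1^{(2)}<1$ gives

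$$3\sqrt{\bar r/r}<\frac{0.45q}{1-0.45q}\le\frac{9q}{11},\qquad\text{so}\qquad\frac{\bar r}{r}<\frac q{13}.$$

Therefore $r>13\bar r$ and $r>p\bar r$. In particular, the union $S$ of the supports of $v_1^*,\dots,v_p^*$ has fewer than $r$ elements.

Next, $\lambda_1^*=v_1^{*\top}(A-E)v_1^*\le\Lambda+\Delta/2\le\Lambda+\lambda_1^*/2$, so $\Delta\le\lambda_1^*\le2\Lambda$. Take
$$B=A^*,\quad a=v_j^{(0)},\quad v=v_j^*,\quad g=\Delta,\quad b=\min\{\Delta,u\}.$$
Since $\rho\le\rho_s$ and $\rho_s^2+(\Delta-2\rho_s)^2\le(\Delta-\rho_s)^2$, we have $\eta\le\delta(s)$. Assumption 4 then gives $\langle a,v\rangle\ge\eta+b$. So this is a configuration.

**Step 2. The network.** Put $\epsilon=\Lambda\epsilon_2$. If $\epsilon>1$, the zero output satisfies (2) and we go to Step 4. Assume now that $\epsilon\le1$.

Apply Lemma A.2 to each coordinate of $f_j$. This gives $\tilde f_j$ with $\|\tilde f_j-f_j\|\le\epsilon/4$ on a ball containing all inputs. By Lemma 3.1, the following computation runs in parallel for all $j\in[k]$.

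- Layer 1 writes $A$.
- Layer 2 writes $y_j=(1-\epsilon/4)\,\tilde f_j(A,v_j^{(0)})$.
- Layers 3–6 write $\hat v_j=\Psi(y_j)$, with $K=1$ and $\beta=\epsilon/(3\sqrt d)$.

We have $\|\hat v_j\|\le\|y_j\|\le1$ and $\|y_j-f_j(A,v_j^{(0)})\|\le\epsilon/2$. The network uses $O(d^2)$ registers. Its number of heads is at most a constant times

$$\epsilon^{-2}\log(1+1/\epsilon)\le\Lambda^{-2}\max\{1,\Lambda^{-2}\}\,\epsilon_2^{-2}\log(1+\Lambda/\epsilon_2).$$

Since $d/r\ge1$, this is the required bound on $M$.

**Step 3. The error after truncation.** Drop the index $j$, and put $t=|y|_{(r+1)}$. Let $J$ be the union of $S$ with the indices of the $\min\{r+1,d\}$ largest entries of $|y|$. Then $|J|\le2r$, so Lemma A.1 gives

$$e:=\|(y-v)_J\|\le3\delta(s)+\epsilon/2.$$

If $t>0$, at least $r+1-\bar r\ge9\bar r$ indices $i\in J$ have $v_i=0$ and $|y_i|\ge t$. Thus $\sqrt{\bar r}\,t\le e/3$, which also holds when $t=0$.

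By Lemma A.3, $\hat v-v$ vanishes outside $J$. Where $v_i=0$, we have $|\hat v_i-v_i|\le|y_i-v_i|$. On the other $\bar r$ coordinates, we have $|\hat v_i-v_i|\le|y_i-v_i|+t+\beta$. Hence

$$\|\hat v-v\|\le e+\sqrt{\bar r}\,(t+\beta)\le\frac{4e}3+\frac\epsilon3\le4\delta(s)+\epsilon.$$

This proves (2).

**Step 4. Comparison with the stated bound.** We have $\sqrt{0.55}\le\mu_i^{(2)}<1$, so $\sqrt5/(1-\mu_i^{(2)})>8$. With $C=2$, it follows that $\varepsilon_{\rm app}\ge2(4\delta(s)+\epsilon)$. This gives the first inequality in (1). For the second, $\|\hat v_j\|\le1$ implies

$$d_{\rm sub}(\hat V,V^*)\le\sum_{j=1}^k\|\hat v_j\hat v_j^\top-v_j^*v_j^{*\top}\|_F\le2\sum_{j=1}^k\|\hat v_j-v_j^*\|\le k\,\varepsilon_{\rm app}.\qquad∎$$

**Remark 2.** Under Assumption 6, $b$ can be chosen from $\Lambda$ and $\Delta_{\rm top}$ alone, which are the constants used by the network of [10]. Indeed, one of the $r$ largest entries of $|Av_1^{(0)}|$ lies outside $S$, where it is an entry of $|Ev_1^{(0)}|$. Thus $\Delta_{\rm top}\le\rho_s\le\Delta/2$. Since $\delta(s)\le1$, the ratio $\rho_s/\Delta$ lies in $[\Delta_{\rm top}/(2\Lambda),1/3]$. On this interval, $\delta(s)-\sqrt2\rho_s/(\Delta-\rho_s)$ is a positive continuous function of the ratio. Step 1 then holds with $b$ equal to the smaller of its minimum and $\Delta_{\rm top}$.

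### A.3 Proof of Lemma A.1

Fix a configuration. Let $B'$ be symmetric with $\|B'-B\|\le e\le g/2$, and put $\lambda=\lambda_j(B')$. Weyl's inequality gives $|\lambda-\lambda_i(B)|\ge g-e$ for $i\ne j$. Expanding any $x$ in an eigenbasis of $B$, we obtain

$$\|x-\langle x,v\rangle v\|\le\frac{\|(B-\lambda I)x\|}{g-e}.\tag{3}$$

If $w$ is a unit eigenvector of $B'$ for $\lambda$, then $\|(B-\lambda I)w\|\le e$. Since $2-2c\le2(1-c^2)$ for $c=|\langle w,v\rangle|$, we get

$$\min_\pm\|\pm w-v\|\le\frac{\sqrt2\,e}{g-e}.\tag{4}$$

**Step 1. Two configurations with the same input satisfy $\|v-v'\|\le\eta+\eta'$.** Zero the rows and columns of $A$ outside $S\cup S'$, a set of at most $2r$ indices. The resulting matrix is within $\rho$ of the first signal matrix and within $\rho'$ of the second.

Let $w$ be a unit eigenvector for its $j$-th eigenvalue. By (4), one of $\pm w$ is within $\eta$ of $v$, and one is within $\eta'$ of $v'$. Both have positive inner product with $a$, because $\langle a,v\rangle>\eta$ and $\langle a,v'\rangle>\eta'$. They are therefore the same vector, and the claim follows.

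**Step 2. At low noise, the ordinary eigenvector works.** Suppose $\eta\le\eta_1:=b/(4d^2)$. Let $w$ be a unit eigenvector of $A$ for $\lambda=\lambda_j(A)$ with $\langle a,w\rangle>0$. We claim that $\|w-v\|_S\le3\eta$.

Note that $\rho/g\le\eta/\sqrt2$. The entries of $E=A-B$ have magnitude at most $\rho$, so $\|E\|\le d\rho\le g/2$. By (4), one of $\pm w$ is within $2d\eta<b$ of $v$. That vector has positive inner product with $a$, so it is $w$.

Let $J\supset S$ with $|J|\le2r$. Restricting $Aw=\lambda w$ to $J$ gives $(B-\lambda I)w_J=-(Ew)_J$. Moreover,

$$\|(Ew)_J\|\le\|(Ev)_J\|+\|E\|\,\|w-v\|\le\rho+2d^2\eta\rho\le\tfrac32\rho.$$

By (3), the component of $w_J-v$ orthogonal to $v$ has norm at most $3\rho/g\le3\eta/\sqrt2$. The component along $v$ has norm $1-\langle w,v\rangle=\|w-v\|^2/2\le\eta/2$. Since $3/\sqrt2+1/2<3$, the claim follows.

**Step 3. Local estimators.** Fix an input $z_0=(A_0,a_0)$. Among configurations with this input, choose one with the least $\eta$, and call its values $\eta_0$ and $v_0$. By Step 1, every configuration with input $z_0$ satisfies $\|v_0-v\|\le2\eta$.

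We define a smooth unit vector $h(z)$ near $z_0$, with $h(z_0)=v_0$, and a compact set $\mathcal K$ of configurations.

- If $\eta_0>0$, take $h\equiv v_0$, and let $\mathcal K$ contain all configurations.
- If $\eta_0=0$, then $A_0$ equals its signal matrix. So $\lambda_j(A_0)$ is simple, with eigenvector $v_0$, and $\langle a_0,v_0\rangle>0$. Let $h(z)$ be the $j$-th unit eigenvector of $A$ with $\langle a,h(z)\rangle>0$. It is smooth near $z_0$ by the implicit function theorem. Take $\mathcal K=\{\eta\ge\eta_1\}$.

In both cases, every member of $\mathcal K$ with input $z_0$ has $\eta>0$, and so satisfies $\|h(z)-v\|<3\eta$. This inequality persists for all members of $\mathcal K$ with input near $z_0$. Otherwise, a convergent subsequence of violations would give a violation at $z_0$.

Step 2 covers the configurations outside $\mathcal K$. Thus $\|h(z)-v\|_S\le3\eta$ for every configuration whose input lies in some open neighborhood of $z_0$.

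**Step 4. Gluing.** The set of inputs is compact, so finitely many of these neighborhoods $U_m$ cover it. Let $h_m$ be their local estimators. Choose smooth functions $\varphi_m\ge0$, compactly supported in $U_m$, that sum to $1$ on the set of inputs. Put $f_j=\sum_m\varphi_mh_m$.

At any input, $f_j(z)$ is a convex combination of vectors satisfying both required norm bounds. It therefore satisfies them too. ∎

### A.4 Proof of Lemma A.2

Write $f(z)=\int\hat f(\omega)e^{i\langle\omega,z\rangle}d\omega$, and put $\psi_\omega(t)=\mathrm{Re}\big(\hat f(\omega)e^{i\|\omega\|t}\big)$. For $|x|\le R$, Taylor's formula reads

$$\psi_\omega(x)=\psi_\omega(-R)+\psi_\omega'(-R)(x+R)+\int_{-R}^R\psi_\omega''(t)\,\sigma(x-t)\,dt.$$

Substitute $x=\langle\omega/\|\omega\|,z\rangle$ and integrate over $\omega$. All integrals converge absolutely, because $\hat f$ decays faster than any power. With $\Gamma=\int\!\int_{-R}^R|\psi_\omega''(t)|\,dt\,d\omega$, we obtain

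$$f(z)=\ell(z)+\Gamma\,\mathbb E\big[\xi\,\sigma(\langle\theta,z\rangle-t)\big]\qquad(\|z\|\le R).$$

Here $\ell$ is affine, and $(\xi,\theta,t)$ is random with $\xi=\pm1$, $\|\theta\|=1$ and $|t|\le R$. We may assume $\Gamma>0$.

Replace the expectation by the mean of $n$ independent samples. By Hoeffding's inequality, the error at a fixed $z$ exceeds $\epsilon/2$ with probability at most $2\exp(-n\epsilon^2/(32\Gamma^2R^2))$. The error is $2\Gamma$-Lipschitz in $z$, so it suffices to control it on an $\epsilon/(4\Gamma)$-net of the ball. There is such a net with at most $(1+8\Gamma R/\epsilon)^m$ points. A union bound shows that some sample of size $n=O(\epsilon^{-2}\log(1+1/\epsilon))$ succeeds. ∎

### A.5 Proof of Lemma A.3

Let $\chi(x)=\sigma(1+x/\beta)-\sigma(x/\beta)$. This function takes values in $[0,1]$, equals $1$ for $x\ge0$, and vanishes for $x\le-\beta$. By Lemma 3.1, four layers compute in turn

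$$|y_i|=\sigma(y_i)+\sigma(-y_i),\qquad c_i=\sum_{l=1}^d\chi(|y_l|-|y_i|),$$

$$\theta_i=K\sigma(c_i-r),\qquad\Psi(y)_i=\sigma(y_i-\theta_i)-\sigma(-y_i-\theta_i).$$

Since $\theta_i\ge0$, the entry $\Psi(y)_i$ lies between $0$ and $y_i$. If $0<|y_i|\le|y|_{(r+1)}$, then $c_i\ge r+1$, so $\theta_i\ge K$ and $\Psi(y)_i=0$. If $|y_i|\ge|y|_{(r+1)}+\beta$, only indices with $|y_l|>|y|_{(r+1)}$ contribute to $c_i$. There are at most $r$ of these, so $\theta_i=0$ and $\Psi(y)_i=y_i$. ∎

### A.6 Proof of Proposition 4.2

Put $K=16^k\Lambda$ and $\beta=\Delta_{\rm top}$. Let $\phi$ be the piecewise linear interpolant of $q^{-1/2}$ at the nodes $\beta^2(1+\epsilon)^{2m}$, $m=0,1,\dots$, continued past $K^2$. It is an affine function plus $O(\epsilon^{-1}\log(K/\beta))$ ReLUs. Convexity and monotonicity give

$$1\le\phi(q)\sqrt q\le1+\epsilon\qquad(\beta^2\le q\le K^2).$$

After one layer writes $G=A$, the network maintains registers

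$$G=cA_i,\quad1\le c\le16^{i-1},\qquad\qquad x=\alpha v_i^{(t)},\quad1\le\alpha\le1+\epsilon,$$

where $x$ occupies the registers that first held $v_i^{(0)}$. Since $\|A_i\|\le\Lambda$, the vector $Gx$ has norm at most $K$. Its top-$r$ gap is at least $\beta$, because $c\alpha\ge1$. Lemma A.3 therefore gives $\Psi(Gx)=\mathrm{Trunc}_r(Gx)$, a vector with norm in $[\beta,K]$. So the update

$$y\leftarrow\Psi(Gx),\qquad x\leftarrow\phi(\|y\|^2)\,y$$

advances $t$ and preserves the invariant. It takes eight layers: four for $\Psi$, and one each for $Gx$, $\|y\|^2$, $\phi$ and the last product.

After $\tau$ updates, three layers with $O(d^3)$ heads compute

$$P=\|x\|^2I-xx^\top,\qquad G\leftarrow PGP=c\alpha^4A_{i+1}.$$

As $1\le\alpha^4\le16$, the invariant holds for the next component. The readout returns the $k$ final vectors $x$. ∎
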